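# Limits of Normalization in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theory favors normalized over unnormalized spectral clustering. We show that this verdict can be reversed when the similarity is unbounded, and we locate the reversal exactly for inverse powers of the distance. Let the data have a positive Lipschitz density on a bounded $C^2$ domain in $\mathbb R^p$, and let $s(x,y)=|x-y|^{-a}$ with $0<a<p$. The low eigenvalues and, in mean square, the eigenspaces of the normalized Laplacian converge to those of its limit operator if and only if $a<p/2$. For $a>p/2$, the smaller of the two clusters given by the signs of the second eigenvector has relative size tending to zero in probability. The unnormalized Laplacian converges for all such distributions, with no condition on its eigenvalues, if and only if $a\ge p-1$. In the plane the two thresholds meet at the inverse distance. Capping these similarities gives bounded, continuous examples in which the normalized Laplacian needs a sample size growing linearly with the cap, while the unnormalized one does not.

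## 1 Introduction

A clustering computed from a random sample should settle down as the sample grows. Von Luxburg, Bousquet and Belkin (2004) studied this requirement for spectral clustering with a continuous similarity on a compact space. They showed that the normalized algorithm meets it under mild assumptions. For the unnormalized algorithm they needed the relevant eigenvalues to avoid the range of the degree function, and they showed that this can fail. They therefore recommended normalization. Their later paper (von Luxburg et al., 2008) adds that for many analytic similarities only finitely many eigenvalues satisfy the condition.

We ask how far these results extend when the similarity has no upper bound. The unnormalized theorem survives in mean square, without even an integrability assumption. The normalized theorem does not survive: under mild tail conditions it holds exactly when the largest entry of the similarity matrix is $o(n)$. Moreover, for data with a regular density, a sufficiently singular power of the distance makes the degree condition hold automatically for every eigenvalue. For the inverse square distance in $\mathbb R^3$, for example, the unnormalized Laplacian converges for every such density and the normalized one for none.

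The reason for the difference is simple. Two unusually close points are joined by a very heavy edge. In the unnormalized problem this only forces the two points to take nearly the same value. Normalization also gives the pair a large volume, so that it looks like a cluster.

Earlier extensions of the theory treat smooth similarities (Rosasco et al., 2010), bounded measurable ones (Diao et al., 2016; Divol, 2026), or shrinking bandwidths (García Trillos and Slepčev, 2018). Koltchinskii and Giné (2000) showed that spectra of kernel matrices converge in the $\ell^2$ sense exactly for square integrable kernels, which already points to the exponent $p/2$. Closest in message is the work of Bhaskara et al. (2024). They construct nonhomogeneous block models in which unnormalized bisection is exact and normalized bisection misclassifies a constant fraction of the vertices. Our reversal takes place in the original sampling model, for a fixed similarity, and holds for all regular densities.

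Trapping by heavy edges is familiar from random conductance models (Barlow and Černý, 2011), and Poisson eigenvalues caused by large entries from heavy-tailed Wigner matrices (Soshnikov, 2004). Sufficient conditions for nonlocal operators to have discrete eigenvalues are given by Borisov et al. (2023) for a prescribed potential, and by Tadej (2026) in terms of domain size and kernel variance. In our problem the potential is generated by the kernel itself, and at the boundary the two have the same order. To our knowledge the resulting threshold $p-1$ is new.

## 2 Graph Laplacians for unbounded similarities

Our *general assumptions* are that $X_1,X_2,\dots$ are drawn independently from a Borel distribution $P$ with infinite support on a separable metric space $\mathcal X$, and that $s\ge0$ is symmetric and measurable. Put $s_{ij}=s(X_i,X_j)$ for $i\ne j$ and $s_{ii}=0$. For a fixed bounded $s$, removing the diagonal does not affect the limit. Let $K_n=(s_{ij})$, $d_i=\sum_js_{ij}$, $D_n=\mathrm{diag}(d_i)$, and
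$$L_n=D_n-K_n,\qquad L_n'=D_n^{-1/2}L_nD_n^{-1/2}.$$
The *sign partition* splits the sample by the signs of the second eigenvector, with zeros assigned arbitrarily. The matrix $D_n^{-1}L_n$ has the same eigenvalues and sign partitions as $L_n'$.

The unnormalized limit operator $U$ is the self-adjoint operator of the closed form
$$\mathcal E(f)=\tfrac12\iint s(x,y)(f(x)-f(y))^2\,dP(x)\,dP(y),$$
acting in the closure of $\{\mathcal E<\infty\}$ in $L^2(P)$. For matrices and operators, $\lambda_1\le\lambda_2\le\dots$ denote the min-max values. Define
$$d(x)=\int s(x,y)\,dP(y),\qquad d_{[M]}(x)=\int (s(x,y)\wedge M)\,dP(y),$$
$$m_{[M]}=\operatorname{ess\,inf}d_{[M]},\qquad m=\lim_{M\to\infty}m_{[M]}\in[0,\infty].$$
If $S_{[M]}$ is the compact integral operator with kernel $s\wedge M$, then $\mathcal E(f)\ge m_{[M]}\|f\|^2-\langle S_{[M]}f,f\rangle$. Hence every $\lambda_k(U)<m$ is an isolated eigenvalue of finite multiplicity.

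In the normalized case we assume
$$s\ge l>0\quad\text{and}\quad \sup_x\int s(x,y)^q\,dP(y)<\infty\ \text{ for some }q>1.\tag{N}$$
Then $d$ is bounded and $\varepsilon_M:=\sup(d-d_{[M]})\to0$. By the Schur test, the integral operators $S$ and $S'$ with kernels $s(x,y)$ and $s(x,y)/\sqrt{d(x)d(y)}$ are norm limits of compact operators, hence compact. We have $Uf=df-Sf$, and the normalized limit operator is $U'=I-S'$. Its min-max values increase to $1$.

We equip $\mathbb R^n$ with $\langle u,v\rangle_n=\frac1n\sum u_iv_i$ and identify a function with its values on the sample. We say that matrices $A_n$ *converge to $A$ at index $k$* if $\lambda_k(A_n)\to\lambda_k(A)$ and, for any choice of orthonormal eigenvectors, the $\|\cdot\|_n$-distance from the $k$-th one to the eigenspace of $\lambda_k(A)$ tends to $0$. For a simple eigenvalue with unit eigenfunction $f$, this is mean square convergence to $f$ up to sign. The signs then agree with those of $f$ at all but $o(n)$ of the sample points outside $\{f=0\}$.

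## 3 Limit results

We begin with two general theorems. All proofs are in Section 4.

**Theorem 1 (Criterion for the normalized Laplacian)** *Assume (N) and let $W_n=\max_{i,j\le n}s_{ij}$. For almost every sample sequence, $\lambda_k(L_n')\to\lambda_k(U')$ holds for all $k$ if and only if $W_n/n\to0$. In that case $L_n'$ converges to $U'$ at every index $k$ with $\lambda_k(U')<1$.*

**Theorem 2 (The unnormalized Laplacian needs no upper bound)** *Under the general assumptions, almost surely $\frac1nL_n$ converges to $U$ at every index $k$ with $\lambda_k(U)<m$.*

Both theorems remain true if, at sample size $n$, the entries $s_{ij}$ are capped at a deterministic level $M_n\to\infty$. We prove them in this form.

For continuous $s$ and compact support, $m$ is the minimum of $d$ on the support, so $\lambda_k(U)<m$ is the classical degree condition. Each algorithm thus has its own obstruction. We now determine when each obstruction occurs for
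$$s(x,y)=|x-y|^{-a}.$$
Call $P$ *regular* if $\mathcal X$ is the closure of a bounded open set in $\mathbb R^p$ with $C^2$ boundary, not necessarily connected, and $P$ has a density $\rho$ that is Lipschitz and strictly positive on $\mathcal X$. For regular $P$ and $0<a<p$, condition (N) holds for all $1<q<p/a$, the function $d$ is continuous, and $m=\min_{\mathcal X}d$. Moreover $0<\lambda_k(U')<1$ for $k\ge2$, because $s$ is bounded below and strictly positive definite.

Let $\omega_p$ be the volume of the unit ball. Let $\xi_1<\xi_2<\dots$ be the points of a Poisson process on $(0,\infty)$ with
$$E\,\#\{j:\xi_j\le t\}=\kappa\,t^{p/a},\qquad \kappa=\frac{\omega_p}{2}\int\rho(x)^2d(x)^{-p/a}\,dx .$$

**Theorem 3 (The normalized threshold is $p/2$)** *Let $P$ be regular and $0<a<p$. Let $\pi_n$ be the fraction of the sample in the smaller class of the sign partition of $L_n'$.*

1. *If $a<p/2$, then almost surely $L_n'$ converges to $U'$ at every index.*
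2. *If $a=p/2$, then $(\lambda_k(L_n'))_k$ converges in finite-dimensional distributions to the increasing rearrangement of the two sequences $(\lambda_k(U'))_k$ and $(\xi_j/(1+\xi_j))_j$ taken together. For every $\epsilon>0$, $\liminf_n\Pr(\pi_n<\epsilon)>0$.*
3. *If $a>p/2$, then $(n^{2a/p-1}\lambda_{k+1}(L_n'))_k$ converges in finite-dimensional distributions to $(\xi_k)_k$, and $\pi_n\to0$ in probability.*

In parts 2 and 3 the limit operator is still the identity minus a compact operator, with isolated low eigenvalues. This good structure does not prevent the failure.

**Theorem 4 (The unnormalized threshold is $p-1$)** *Let $0<a<p+2$.*

1. *If $a\ge p-1$, then for every regular $P$ we have $\lambda_k(U)<m$ for all $k$. Almost surely $\frac1nL_n$ converges to $U$ at every index, and the fraction of the sample in the smaller class of its sign partition has a positive lower limit.*
2. *If $a<p-1$, there is a regular $P$ on the unit ball with $\lambda_2(U)=m$. For this $P$, the second unit eigenvector $v_n$ of $L_n$ satisfies $\langle v_n,g\rangle_n\to0$ almost surely for every $g\in L^2(P)$.*

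For $0<a<p$, the Laplacians that converge for all regular distributions are therefore as follows.

| | $a<p-1$ | $a\ge p-1$ |
|---|---|---|
| $a<p/2$ | normalized only | both (requires $p=1$) |
| $a\ge p/2$ | neither (requires $p\ge3$) | unnormalized only |

The reversal also has a consequence inside the classical setting, since each capped similarity $s\wedge M$ is continuous and bounded away from zero.

**Corollary 5 (A lower bound on the sample size)** *Let $P$ be regular, $p/2<a<p$ and $a\ge p-1$. At sample size $n$ use the similarity $s\wedge M_n$, where $M_n\to\infty$. Almost surely $\frac1nL_n$ converges to $U$ at every index. If $M_n/n\to0$, the same holds for $L_n'$ and $U'$. Otherwise, almost surely some $\lambda_k(L_n')$ does not converge to $\lambda_k(U')$.*

The limit operators of $s\wedge M$ tend to $U$ and $U'$ in norm, so the failure is not caused by a moving target or by closing eigengaps. Along this family the normalized Laplacian needs the sample size to be much larger than the maximum of the similarity. The unnormalized Laplacian needs no relation between the two.

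## 4 Mathematical details

Steps 1 to 3 prove the general theorems. Step 4 verifies the degree condition, Steps 5 and 6 analyze close pairs, and Step 7 constructs the example for Theorem 4.2. The letters $c,C$ denote positive constants that may change from line to line. We often use the strong law for U-statistics (Hoeffding, 1961): for integrable $\phi$, almost surely $n^{-2}\sum_{i\ne j}\phi(X_i,X_j)\to\iint\phi\,dP\,dP$.

**Step 1: A convergence criterion.**

Fix a countable family of Borel functions that is dense in $L^2(P)$. Include bases of the finite-dimensional eigenspaces of $U$ and $U'$, and the countably many other test functions used below. Let $\mathcal G$ be its linear span. Almost surely $\langle g,g'\rangle_n\to\langle g,g'\rangle$ for all $g,g'\in\mathcal G$, and we fix such a sample sequence.

Write $v_n\rightharpoonup f$ if $\|v_n\|_n$ is bounded and $\langle v_n,g\rangle_n\to\langle f,g\rangle$ for all $g\in\mathcal G$. By a diagonal argument, every sequence of unit vectors has a subsequence with such a limit, and $\|f\|\le1$. The next statement is a variant of Mosco convergence on varying spaces (cf. Kuwae and Shioya, 2003).

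**Proposition 6 (Convergence below a threshold)** *Let $(A,\beta)$ be $(U,m)$ or $(U',1)$, and let $\mathcal Q$ be the form of $A$. Suppose that symmetric matrices $A_n$ satisfy:*

*(i) $\limsup_n\lambda_k(A_n)\le\lambda_k(A)$ for all $k$;*

*(ii) if unit vectors satisfy $v_n\rightharpoonup f$ along a subsequence, then along it $\liminf\langle A_nv_n,v_n\rangle_n\ge\mathcal Q(f)+\beta(1-\|f\|^2)$, where $\infty\cdot0=0$.*

*Then $A_n$ converges to $A$ at every index with $\lambda_k(A)<\beta$. If $\lambda_k(A)=\beta$, then $\lambda_k(A_n)\to\beta$.*

*Proof.* Write $\lambda_k=\lambda_k(A)$. It suffices to argue along subsequences on which orthonormal eigenvectors satisfy $v_{n,k}\rightharpoonup f_k$ for all $k$. Suppose inductively that $f_1,\dots,f_{k-1}\in\mathcal G$ are orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_{k-1}$, with $\|v_{n,j}-f_j\|_n\to0$. Then $f_k$ is orthogonal to them, so $\mathcal Q(f_k)\ge\lambda_k\|f_k\|^2$. Hence
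$$\lambda_k\ge\limsup\lambda_k(A_n)\ge\liminf\lambda_k(A_n)\ge\mathcal Q(f_k)+\beta(1-\|f_k\|^2)\ge\lambda_k\|f_k\|^2+\beta(1-\|f_k\|^2).$$
If $\lambda_k<\beta$, this forces $\|f_k\|=1$ and equality throughout. Thus $f_k$ is an eigenfunction and has a representative in $\mathcal G$. Expanding the square gives $\|v_{n,k}-f_k\|_n\to0$. At the first index with $\lambda_k=\beta$, the display gives $\lambda_k(A_n)\to\beta$. Later such indices follow from monotonicity in $k$ and (i). ∎

**Step 2: Convergence of the unnormalized Laplacian.**

For each bounded measurable kernel $\phi$, almost surely
$$v_n\rightharpoonup f\quad\Longrightarrow\quad \frac1{n^2}\sum_{i\ne j}\phi(X_i,X_j)v_{n,i}v_{n,j}\to\iint\phi(x,y)f(x)f(y)\,dP\,dP.\tag{1}$$
This is clear if $\phi$ is a finite sum of products of bounded test functions. In general, following Koltchinskii and Giné (2000), approximate $\phi$ in $L^2(P\otimes P)$ by such a sum $\phi'$. By Cauchy–Schwarz and the strong law, the error in the quadratic form is at most $(\|\phi-\phi'\|_{L^2}+o(1))\|v_n\|_n^2$.

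Hoeffding's inequality, applied conditionally on $X_i$, and the Borel–Cantelli lemma give for each integer $M$
$$\max_{i\le n}\Big|\frac1n\sum_j(s_{ij}\wedge M)-d_{[M]}(X_i)\Big|\to0\quad\text{a.s.}\tag{2}$$

*Proof of Theorem 2.* The form of $\frac1nL_n$ is $\frac1{2n^2}\sum s_{ij}(v_i-v_j)^2$, which is increasing in every weight. For (i), take a $k$-dimensional space that nearly attains $\lambda_k(U)$, remove the caps, and apply the strong law to a basis.

For (ii), lower the weights to $s_{ij}\wedge M$ and put $\psi=d_{[M]}-m_{[M]}\ge0$. From $\langle\psi v,v\rangle_n\ge2\langle v,\psi g\rangle_n-\langle\psi g,g\rangle_n$ and the density of the test functions, we get $\liminf\langle\psi v_n,v_n\rangle_n\ge\int\psi f^2dP$. Together with (1) and (2), this yields
$$\liminf\langle\tfrac1nL_nv_n,v_n\rangle_n\ge\tfrac12\iint(s\wedge M)(f(x)-f(y))^2\,dP\,dP+m_{[M]}(1-\|f\|^2).$$
Let $M\to\infty$ and apply Proposition 6. ∎

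**Step 3: Splitting off the heavy pairs.**

Assume (N) and fix $\theta\in(1/q,1)$. Put $h_{ij}=(s_{ij}-n^\theta)_+$, and call a pair *heavy* if $h_{ij}>0$. Let $J$ be the set of indices that belong to a heavy pair, and $\Pi$ the coordinate projection onto $J$. Define
$$G_n=\Big(\frac{s_{ij}\wedge n^\theta}{n\sqrt{d(X_i)d(X_j)}}\Big)_{i,j},\qquad B_n=\Big(\frac{h_{ij}}{\sqrt{d_id_j}}\Big)_{i,j},\qquad G_n^\circ=(I-\Pi)G_n(I-\Pi).$$
Note that $G_n^\circ$ and $B_n$ act on complementary sets of coordinates.

**Proposition 7 (Bulk and heavy pairs decouple)** *There is a constant $N$ such that almost surely:*

*(a) $d_i=nd(X_i)+\sum_jh_{ij}+o(n)$, uniformly in $i$;*

*(b) for large $n$, each index lies in at most $N$ heavy pairs;*

*(c) $|J|=o(n)$ and $\sum_{i\in J}d_i=o(n^2)$;*

*(d) $\|G_n-G_n^\circ\|\to0$ and $\|I-L_n'-G_n^\circ-B_n\|\to0$ in operator norm;*

*(e) the matrices $I-G_n$ satisfy (i) and (ii) for $(U',1)$.*

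*Proof.* (a) Given $X_i$, the variables $s_{ij}\wedge n^\theta$, $j\ne i$, are independent, with mean $d(X_i)-o(1)$ and variance at most $Cn^\theta$. By Bernstein's inequality, their sum deviates from its mean by $\epsilon n$ with probability at most $2\exp(-c_\epsilon n^{1-\theta})$. This is summable over $i\le n$ and $n$.

(b) Given $X_i$, a pair $\{i,j\}$ is heavy with probability at most $Cn^{-\theta q}$. So (b) fails at size $n$ with probability at most $n(Cn^{1-\theta q})^{N+1}$, which is summable for large $N$.

(c) The strong law gives $\sum s_{ij}^q=O(n^2)$. Hence $|J|=O(n^{2-\theta q})$ and $\sum h_{ij}=O(n^{2-\theta(q-1)})$. Now use (a).

(d) Let $\tilde K=(s_{ij}\wedge n^\theta)$ and $K_{[M]}=(s_{ij}\wedge M)$. For large $n$ their difference is symmetric with nonnegative entries, so its norm is at most its largest row sum. By (a) and (2),
$$\|\tilde K-K_{[M]}\|\le n(\varepsilon_M+o(1)).\tag{3}$$
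Also $\|K_{[M]}\Pi\|\le M\sqrt{n|J|}=o(n)$. As $M$ is arbitrary, $\|\tilde K\Pi\|=o(n)$, while $\|\tilde K\|=O(n)$. Both claims follow, since $d_i\ge l(n-1)$ for all $i$ and $d_i=nd(X_i)(1+o(1))$ uniformly outside $J$.

(e) Apply (1) to $(s\wedge M)/\sqrt{d(x)d(y)}$ and use (3). This shows that $v_n\rightharpoonup f$ implies $\langle G_nv_n,v_n\rangle_n\to\langle S'f,f\rangle$, which gives (ii). Taking $v_n=g\in\mathcal G$ gives (i). ∎

*Proof of Theorem 1.* If $W_n/n\to0$, then $\|B_n\|\le NW_n/(l(n-1))\to0$. By (d) and (e), Proposition 6 applies to $L_n'$.

Conversely, suppose $W_n\ge\delta n$ along a subsequence. The top eigenvalue of $B_n$ is at least its largest entry. By (a) and (b), that entry is eventually at least $(W_n-n^\theta)/(Cn+NW_n)\ge c_1>0$. Let $k$ be the number of eigenvalues of $S'$ that are at least $c_1$. By (d), (e) and Proposition 6, $G_n^\circ$ has $k$ eigenvalues at least $c_1-o(1)$, so $G_n^\circ+B_n$ has $k+1$. Along the subsequence we obtain
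$$\limsup\lambda_{k+1}(L_n')\le1-c_1<\lambda_{k+1}(U').\qquad∎$$

**Step 4: The degree condition for $a\ge p-1$.**

From now on $s(x,y)=|x-y|^{-a}$ and $P$ is regular. In this step we prove that $\lambda_k(U)<m$ for all $k$.

*The case $p\le a<p+2$.* The interior cone condition gives $d_{[M]}\ge c\int_0^c(r^{-a}\wedge M)r^{p-1}dr$ on $\mathcal X$, so $m=\infty$. Lipschitz functions have finite energy, so every $\lambda_k(U)$ is finite.

*A reduction for $a<p$.* Put $V=d-m$ and
$$\mathcal R(f)=\mathcal E(f)-m\|f\|^2=\int Vf^2dP-\langle Sf,f\rangle .$$
It suffices to show that
$$\inf\{\mathcal R(f)/\|f\|_{L^1(P)}^2:\ f\ne0\text{ bounded}\}=-\infty.\tag{4}$$
Indeed, (4) provides bounded $f_j$ with $\mathcal R(f_j)=-1$ and $\|f_j\|_{L^1}\to0$. For fixed $i$ the function $(U-m)f_i$ is bounded, so the bilinear form satisfies $\mathcal R(f_i,f_j)\to0$ as $j\to\infty$. We can therefore choose $k$ of these functions with all cross terms less than $1/k$ in modulus. They span a $k$-dimensional space on which $\mathcal R$ is negative definite.

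Place a minimizer of $d$ on $\mathcal X$ at the origin, and write $x=(x',t)\in\mathbb R^{p-1}\times\mathbb R$. If the origin is an interior point, let $H=\mathbb R^p$. Otherwise rotate so that the inner tangent half-space is $H=\{t>0\}$. Extend $\rho$ by zero, define $d$ and $V$ on all of $\mathbb R^p$ by the same formulas, and put $\rho_0=\rho(0)$.

*The case $p-1<a<p$.* Let $\alpha=p-a\in(0,1)$. Then
$$\int_{\mathbb R^{p-1}}(|y'|^2+\tau^2)^{-a/2}dy'=c_0|\tau|^{\alpha-1}$$
with $0<c_0<\infty$, where $c_0=1$ if $p=1$. A change of variables gives
$$\delta^{-\alpha}V(\delta x)=\int\big(|y-x|^{-a}-|y|^{-a}\big)\rho(\delta y)\,dy .$$
The bracket has $L^1$ norm $C|x|^\alpha$, and $\rho(\delta y)\to\rho_01_H(y)$ almost everywhere as $\delta\to0$. If $H=\mathbb R^p$, the limit of the integral is $0$, by the substitution $y\mapsto x-y$. For the half-space and $t\ge0$, it is
$$\rho_0c_0\int_0^\infty\big(|\tau-t|^{\alpha-1}-\tau^{\alpha-1}\big)d\tau=\rho_0c_0\,t^\alpha/\alpha .$$
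Let $Y=[0,b]^{p-1}\times[0,1]$ and $f=1_{\delta Y}$. In both cases, dominated convergence gives
$$\lim_{\delta\to0}\frac{\mathcal R(f)}{\rho_0^2\,b^{p-1}\delta^{p+\alpha}}\le\frac{c_0}{\alpha(\alpha+1)}-b^{1-p}\iint_{Y\times Y}|x-y|^{-a}dx\,dy .$$
As $b\to\infty$, the subtracted term tends to
$$c_0\int_0^1\!\!\int_0^1|t-\tau|^{\alpha-1}dt\,d\tau=\frac{2c_0}{\alpha(\alpha+1)},$$
which is twice the first term. For a large fixed $b$ and small $\delta$ we get $\mathcal R(f)\le-c\delta^{p+\alpha}$. Since $\|f\|_{L^1}^2\le C\delta^{2p}$ and $\alpha<p$, this proves (4).

*The case $a=p-1$, where $p\ge2$.* Splitting the integral defining $d$ at distance $2|x-y|$ from $x$ gives, for $|x-y|\le1/2$,
$$|d(x)-d(y)|\le C|x-y|\log(1/|x-y|).\tag{5}$$
We need a better bound in tangential directions. Let $z=(x',0)$ with $|z|\le w$, where $w$ is small, and put
$$k_z(y)=|y-z|^{-a}+|y+z|^{-a}-2|y|^{-a}.$$
For $|y|\ge2w$ we have $|k_z(y)|\le Cw^2|y|^{-p-1}$, so $k_z$ is integrable. Its integral vanishes on almost every line parallel to $z$, being that of a second difference of a function tending to zero. Hence $\int_Hk_z=0$, and
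$$V(z)+V(-z)=\int k_z\,g\,dy,\qquad g=\rho-\rho_01_H .$$
By regularity, $g$ is bounded and $\int_{|y|\le r}|g|\le Cr^{p+1}$. Summing over dyadic shells, the region $|y|\ge2w$ contributes at most $Cw^2\log(1/w)$. In the region $|y|<2w$, split each of the three terms of $k_z$ at distance $\eta$ from its pole. This bounds the contribution by $C\eta+C\eta^{1-p}w^{p+1}$. With $\eta=w^{1+1/p}$ we conclude that
$$V(z)+V(-z)\le Cw^{1+1/p}.\tag{6}$$

Now let $\ell=\log(1/w)$ and
$$Y=\{(x',t):|x'|\le w,\ w^{1+1/p}\le t\le w^{1+1/(2p)}\}.$$
For small $w$ we have $Y\subset\mathcal X$, because $w^2=o(w^{1+1/p})$. So $V\ge0$ on $Y$, and there (5) and (6) give
$$V(x',t)\le V(x',t)+V(-x',t)\le Ct\ell .$$
Take $f=1_Y/t$. The integral of $1/t$ over the height of $Y$ is $\ell/(2p)$. Thus $\int Vf^2dP\le Cw^{p-1}\ell^2$ and $\|f\|_{L^1}\le Cw^{p-1}\ell$, whereas
$$\langle Sf,f\rangle\ge c\,\ell^2\iint_{|x'|,|y'|\le w}\big(|x'-y'|+w^{1+1/(2p)}\big)^{1-p}dx'dy'\ge c\,w^{p-1}\ell^3 .$$
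Letting $w\to0$ proves (4). By Theorem 2, we have shown Theorem 4.1 except for the statement on class sizes.

**Step 5: The eigenvalues created by close pairs.**

If $a<p/2$, then $s\in L^2(P\otimes P)$. The bound $W_n^2\le M^2+\sum s_{ij}^21\{s_{ij}>M\}$ and the strong law show, on letting $M\to\infty$, that $W_n/n\to0$ almost surely. Theorem 1 now gives Theorem 3.1.

Let $p/2\le a<p$ and $\sigma_n=n^{2a/p}$. For a pair $e=\{i,j\}$ put
$$s_e=s_{ij},\qquad \bar d_e=\sqrt{d(X_i)d(X_j)},\qquad \zeta_e=\sigma_n\bar d_e/s_e .$$
The event $\zeta_e\le t$ means $|X_i-X_j|\le n^{-2/p}(t/\bar d_e)^{1/a}$. Its conditional probability given $X_i$ is uniformly $O(n^{-2})$. By continuity of $d$ and $\rho$, we have $\binom n2\Pr(\zeta_e\le t)\to\kappa t^{p/a}$.

We use the following theorem of Silverman and Brown (1978). If symmetric indicator functions $g_n$ satisfy $\binom n2Eg_n(X_1,X_2)\to\mu$ and $n^3E[g_n(X_1,X_2)g_n(X_1,X_3)]\to0$, then $\sum_{i<j}g_n(X_i,X_j)$ is asymptotically Poisson with mean $\mu$. It applies to the number of $\zeta_e$ in any finite union of bounded intervals, since the second quantity is then $O(1/n)$. Convergence of the means and void probabilities of all these counts implies convergence of the point process (Resnick, 1987, Proposition 3.22). So the ordered values $\zeta_{(1)}\le\zeta_{(2)}\le\dots$ converge jointly in distribution to $\xi_1,\xi_2,\dots$.

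*The case $a=p/2$.* Take $q=3/2$ and $\theta=4/5$. Given $X_i$, a pair is heavy with probability $O(n^{-2\theta})$. Two heavy pairs therefore share an index with probability $O(n^{3-4\theta})=o(1)$. When the heavy pairs are disjoint, the nonzero eigenvalues of $B_n$ are $\pm h_{ij}/\sqrt{d_id_j}$. By Proposition 7(a) and the continuity of $d$, uniformly over heavy pairs,
$$\frac{h_{ij}}{\sqrt{d_id_j}}=\frac{s_e}{s_e+n\bar d_e}+o(1)=\frac1{1+\zeta_e}+o(1).$$
All other pairs have $\zeta_e\ge ln^{1-\theta}\to\infty$. Propositions 6 and 7(d),(e) now give the eigenvalue statement of Theorem 3.2.

*The case $a>p/2$.* Here $n=o(\sigma_n)$. Write $|u|^2=\sum u_i^2$, $\langle u,v\rangle_D=\sum d_iu_iv_i$ and $|u|_D^2=\langle u,u\rangle_D$. The eigenvalues of $L_n'$ are the min-max values of $u^\top L_nu/|u|_D^2$. Suppose that on a $k$-dimensional space we have $u^\top L_nu\le\lambda|u|_D^2$ and $\langle u,\mathbf 1\rangle_D^2\le\gamma|u|_D^2|\mathbf 1|_D^2$. Projecting away the constants leaves the energy unchanged, so
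$$(1-\gamma)\lambda_{k+1}(L_n')\le\lambda.\tag{7}$$

Fix $k$ and a large $T$. Call $e$ *deep* if $\zeta_e\le T$, and let $Z$ be the union of the deep pairs. Then $|Z|$ is bounded in probability, and deep pairs are heavy for large $n$. A deep pair meets another heavy pair with probability $O(n^3n^{-2}n^{-\theta q})=o(1)$. We work on the event that this does not happen and that $\zeta_{(k)}\le T$. Its probability tends to $1$ as first $n$ and then $T$ tend to infinity. Error terms below are meant in probability, for fixed $T$.

If $i$ belongs to a deep pair $e$, all other weights at $i$ are at most $n^\theta$, and Proposition 7(a) gives
$$d_i=s_e+n\bar d_e+o(n).\tag{8}$$

For the upper bound, let $u=\sum c_e1_e$, summed over the $k$ pairs with smallest $\zeta_e$. By (8), $u^\top L_nu=\sum2n(\bar d_e+o(1))c_e^2$, and $|u|_D^2\ge\sum2s_ec_e^2$. As $u$ is supported in $J$, Cauchy–Schwarz and Proposition 7(c) allow $\gamma=o(1)$ in (7). Hence
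$$(\sigma_n/n)\,\lambda_{k+1}(L_n')\le(1+o(1))\,\zeta_{(k)}.\tag{9}$$

For the lower bound, impose $k$ linear constraints on $u$: that $\sum u_i=0$, and that $u_i+u_j=0$ on each of the $k-1$ pairs with smallest $\zeta_e$. Put $E=u^\top L_nu$. The first constraint gives $E\ge ln|u|^2$.

For $i\in Z$ we have $\sum_{j\notin Z}s_{ij}=nd(X_i)+o(n)$ and $\sum_{j\notin Z}s_{ij}^2\le Cn^{1+\theta}$. Keeping only the edges that leave $Z$ and using Cauchy–Schwarz, we find
$$E\ge\sum_{i\in Z}\sum_{j\notin Z}s_{ij}(u_i^2-2u_iu_j)\ge n\sum_{i\in Z}d(X_i)u_i^2-o(n)|u|^2 .$$
Consequently
$$\sum_{e=\{i,j\}\text{ deep}}\bar d_e(u_i^2+u_j^2)\le(1+o(1))E/n.\tag{10}$$

Pairs that are not deep have weight at most $C\sigma_n/T$. By Proposition 7(a),(b), for large $n$,
$$|u|_D^2\le\sum_{e=\{i,j\}\text{ deep}}s_e(u_i^2+u_j^2)+\frac{C\sigma_n}{T}|u|^2,$$
with $C$ independent of $T$. On a constrained pair, $s_e(u_i^2+u_j^2)=\frac12s_e(u_i-u_j)^2$, so these pairs contribute at most $E$ in total. On the other deep pairs, $s_e\le\sigma_n\bar d_e/\zeta_{(k)}$, and (10) applies. The Courant–Fischer theorem therefore gives
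$$\frac{n}{\sigma_n\lambda_{k+1}(L_n')}\le\frac{1+o(1)}{\zeta_{(k)}}+\frac CT+\frac n{\sigma_n}.$$
Since $T$ is arbitrary, this and (9) show that $(\sigma_n/n)\lambda_{k+1}(L_n')-\zeta_{(k)}\to0$ in probability. This is the eigenvalue statement of Theorem 3.3.

*Proof of Corollary 5.* The unnormalized claim follows from Step 4 and Theorem 2. If $M_n/n\to0$, then $W_n/n\to0$ and Theorem 1 applies. Otherwise $M_n\ge\delta n$ along a subsequence. The largest uncapped weight is at least $l\sigma_n/\zeta_{(1)}$. After division by $n$ this tends to infinity in probability, hence almost surely along a further subsequence. Thus almost surely $W_n/n\not\to0$, and Theorem 1 applies again. ∎

**Step 6: From eigenvalues to partitions.**

Spurious eigenvalues alone do not show that the clustering is wrong, because a localized eigenvector could still have informative signs. We rule this out with the test vectors of the discrete nodal domain theorem (Davies et al., 2001).

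**Proposition 8 (Two large classes force a near tie)** *Assume (N) and let $\epsilon>0$. Almost surely, along those $n$ for which $\pi_n\ge\epsilon$,*
$$\frac{\lambda_2(L_n')}{\lambda_3(L_n')}+\frac{C}{\epsilon}\lambda_2(L_n')\ge1-o(1).$$

*Proof.* Let $\lambda=\lambda_2(L_n')$ and $L_nv=\lambda D_nv$. Write $v=v^+-v^-$. Both parts are nonzero, since $\langle v,\mathbf 1\rangle_D=0$. The bilinear form $R$ of $L_n-\lambda D_n$ annihilates $v$, so
$$R(v^+,v^+)=R(v^-,v^-)=R(v^+,v^-)=-(v^+)^\top K_nv^-\le0 .$$
Hence $u^\top L_nu\le\lambda|u|_D^2$ on $F=\mathrm{span}(v^+,v^-)$.

Each of $v^\pm$ vanishes at $\epsilon n$ or more points. Since $s\ge l$,
$$l\epsilon n|v^\pm|^2\le(v^\pm)^\top L_nv^\pm\le\lambda|v^\pm|_D^2 .$$
The supports are disjoint, so $l\epsilon n|u|^2\le\lambda|u|_D^2$ for all $u\in F$. We split the indices into $J$ and its complement and use Proposition 7(a),(c):
$$|\langle u,\mathbf 1\rangle_D|\le Cn^{3/2}|u|+o(n)|u|_D\le n\big(C\sqrt{\lambda/\epsilon}+o(1)\big)|u|_D .$$
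As $|\mathbf 1|_D^2\ge ln(n-1)$, inequality (7) holds with $k=2$ and $\gamma=C\lambda/\epsilon+o(1)$. ∎

For $a>p/2$, the left side in Proposition 8 converges in distribution to $\xi_1/\xi_2$, which is almost surely less than $1$. Hence $\Pr(\pi_n\ge\epsilon)\to0$. For $a=p/2$, its limit is less than $1/2$ whenever $\xi_1$ is small enough and $\xi_2>1$. This event has positive probability, so $\liminf\Pr(\pi_n<\epsilon)>0$. The proof of Theorem 3 is complete.

To finish Theorem 4.1, let $v_n$ be the second unit eigenvector of $L_n$. On the unit sphere of the finite-dimensional limit eigenspace, $\frac1n\sum|f(X_i)|\to\|f\|_{L^1}$ uniformly, almost surely. Convergence at index $2$ therefore gives $\liminf\frac1n\sum|v_{n,i}|>0$. Since $\sum v_{n,i}=0$, each sign carries half of this sum. By Cauchy–Schwarz, each sign occurs on a fraction at least $(\frac1{2n}\sum|v_{n,i}|)^2$ of the sample. ∎

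**Step 7: An example for $a<p-1$.**

Let $\mathcal X$ be the unit ball and $z=e_1/2$. Let $P_0$ have a Lipschitz density that is supported in the ball of radius $1/4$ about $z$ and is a nonincreasing function of $|x-z|$. Let $P_1$ be uniform on $\mathcal X$. For small $\epsilon>0$ put $\mu=(1-\epsilon)P_0$, $\nu=\epsilon P_1$ and $P=\mu+\nu$. This distribution is regular. The constants below do not depend on $\epsilon$.

Convolutions of radially nonincreasing functions are radially nonincreasing. Hence
$$d(x)=(1-\epsilon)\psi_0(|x-z|)+\epsilon\psi_1(|x|)$$
with bounded nonincreasing $\psi_0,\psi_1$. Differentiation under the integral shows that $\psi_0'<0$ on $(1/4,\infty)$. Both terms are minimal at $-e_1$, and $|x-z|^2\le\frac94-(1+x_1)$ on $\mathcal X$. It follows that
$$c(1+x_1)\le V(x)\le C,\qquad m\le(5/4)^{-a}+C\epsilon<1 .$$

We now make an estimate of Birman–Schwinger type. The slice $\{y\in\mathcal X:1+y_1=u\}$ is a $(p-1)$-dimensional ball of radius at most $\sqrt{2u}$. Since $a<p-1$, the integral of $s(x,\cdot)$ over it is at most $Cu^{(p-1-a)/2}$. Also $V\ge c$ on the support of $\mu$. Therefore
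$$\sup_x\int\frac{s(x,y)}{V(y)}\,d\nu(y)\le C\epsilon\int_0^2u^{(p-1-a)/2-1}du\le C\epsilon,\qquad \sup_x\int\frac{s(x,y)}{V(y)}\,d\mu(y)\le C .$$
Put $I_\mu=\int Vf^2d\mu$ and $I_\nu=\int Vf^2d\nu$. Cauchy–Schwarz with the weight $V(x)/V(y)$ gives
$$\iint s\,|f(x)f(y)|\,d\nu\,d\nu\le C\epsilon I_\nu,\qquad\iint s\,|f(x)f(y)|\,d\mu\,d\nu\le C\sqrt{\epsilon I_\mu I_\nu}.$$
On the support of $\mu$ we have $s\ge2^a$. So if $\int f\,d\mu=0$, then
$$I_\mu-\iint sf(x)f(y)\,d\mu\,d\mu\ge\tfrac12\iint s(f(x)-f(y))^2d\mu\,d\mu-m\!\int\! f^2d\mu\ge\big(2^a(1-\epsilon)-1\big)\!\int\! f^2d\mu\ge cI_\mu .$$
For small $\epsilon$, every nonzero $f$ with $\int f\,d\mu=0$ thus satisfies
$$\mathcal R(f)\ge cI_\mu+(1-C\epsilon)I_\nu-C\sqrt{\epsilon I_\mu I_\nu}>0 .$$
Hence there is no two-dimensional space on which $\mathcal R\le0$, and $\lambda_2(U)\ge m$. Equality holds because $S$ is compact, so that $m$ lies in the essential spectrum of $U$.

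Finally, suppose $v_n\rightharpoonup f$ along a subsequence. Then $f\perp\mathbf 1$. Properties (i) and (ii), verified in Step 2, give $m\ge\mathcal E(f)+m(1-\|f\|^2)$, that is, $\mathcal R(f)\le0$. Since $\mathcal R(\mathbf 1)<0$ and $\mathcal R(\mathbf 1,f)=0$, the form $\mathcal R$ is nonpositive on the span of $\mathbf 1$ and $f$. This forces $f=0$. Any given $g\in L^2(P)$ may be included in $\mathcal G$, so Theorem 4.2 follows. ∎

## 5 Conclusions

The two Laplacians fail for different reasons. The unnormalized one is vulnerable to points of small degree, and the normalized one to pairs of large similarity. Bounded similarities exclude the second obstruction but not the first, which accounts for the one-sided comparison in the classical theory. For inverse powers of the distance and regular distributions, the first obstruction disappears exactly at $a=p-1$, and the second appears exactly at $a=p/2$.

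Our eigenvector convergence is in mean square, whereas the classical theorems give uniform convergence. The collapse in Theorem 3 is proved for rounding by sign, and Theorem 4.2 concerns the eigenvector rather than its sign pattern. In practice, Theorem 1 suggests comparing the largest similarity with a typical degree before normalizing, and capping the weights if the two are of the same order.
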